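# A Short Convergence Proof for Iterative Rigid Body Estimation

Claude

*Autonomous unpublished manuscript*

### Decreasing steps, generic starts and a safeguard at half-turns

**Abstract** Hersch, Billard and Bergmann estimate a rigid body transformation by gradient steps on one random pair of points at a time, and state that the estimates converge to a least squares solution. Without further assumptions this statement is false. We give a short, self-contained proof of a corrected version that holds for all data, noisy or not. If the steps are small and square summable but not summable, then from almost every start the estimates converge almost surely to a least squares solution, unless they accumulate at a half-turn, where the parametrization is singular. An occasional change of chart removes this last exception. Three examples show that the restrictions on the steps, the start and the half-turns cannot simply be deleted.

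**Keywords** Pose estimation · Rotation estimation · Rodrigues vector · Stochastic gradient descent

## 1 Introduction

The rigid body transformation that best maps one set of points onto another can be computed in closed form [1,8]. For tracking and registration it can be more convenient to correct an existing estimate, one pair of points at a time. This is what the Iterative Estimator of Rigid Body Transformations (IERBT) does [6,7]. Proposition 1 of [6] asserts that it converges to a least squares solution.

The argument given there treats noiseless data, replaces the algorithm by an exact gradient descent, and lists the stationary points of the error. That list (Eq. (25) in the manuscript version, which we follow) misses the half-turns about the principal axes of the points. The assertion itself also needs hypotheses, as Section 3 shows. In this paper we supply them and prove convergence of the random algorithm for arbitrary data.

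The shortest complete proof that we can assemble from earlier work has three ingredients. The stationary points are classified through Horn's quaternion eigenproblem [8]. Convergence to a single point comes from theorems based on the Łojasiewicz inequality [2,5,17]. Finally, saddle points must be excluded. The classical results [4,13] need noise in an unstable direction, which can be absent here, and [11,12] concern deterministic methods. The suitable tool is the recent theorem of Qiu, Ma, Milzarek and Zhang [14], proved by a path-dependent change of variables and a Lyapunov–Perron construction.

Our proof needs none of these theorems. Seen from any stationary point, the error is *exactly* a quadratic form in the Rodrigues vector and the offset of the centroids. This shows at once that local minima are global, without finding the stationary points. It also provides coordinates in which one explicit function forces convergence. Saddles are then excluded by comparing two runs.

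The ingredients have precedents. The rotational identity is known, and appears in axis–angle form in [3]. The descent argument is that of Robbins and Siegmund [15], and our explicit function is a first-order version of the projection onto a manifold of equilibria used in [10]. Fixing the random choices and then applying Fubini's theorem is the strategy of [14], and invariant cones are classical [9]. Our contribution is the short route through them, together with the corrected statement.

Section 2 describes the algorithm and the result, and Section 3 gives the counterexamples. The proof occupies Appendix A.

## 2 Iterative Rigid Body Transformation Estimation

### 2.1 Parametrization

The rotation of angle $\phi\in[0,\pi]$ about a unit vector $e$ has Rodrigues vector $b=\sin(\phi/2)\,e$. It acts by

$$R_bx=x+2w\,b\times x+2\,b\times(b\times x),\qquad w=w(b)=\sqrt{1-|b|^2}.\tag{1}$$

A rigid body transformation is written $Tx=R_bx+t$. The parameters $z=(b,t)$ are smooth coordinates on $U=\{(b,t):|b|<1\}$. The sphere $|b|=1$ represents the half-turns.

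### 2.2 Estimation

Given pairs $(x_i,y_i)$, $i=1,\dots,n$, put

$$E_i=\tfrac12|Tx_i-y_i|^2,\qquad E=\frac1n\sum_iE_i .$$

IERBT draws independent uniform indices $i_k$ and sets

$$z_{k+1}=z_k-\eta_k\,g_{i_k}(z_k),\qquad g_i=G\nabla E_i,\qquad G=\operatorname{diag}(\gamma wI,\;I).\tag{2}$$

Here $\gamma>0$ is the ratio of the rotation step to the translation step. The factor $w$ is the damping recommended in [6], and makes $g_i$ continuous up to $|b|=1$. If an update gives $|b|>1$, then $b$ is multiplied by $1-2/|b|$. We call this a *wrap*. The mean of the $g_i$ is $g=G\nabla E$.

We also consider an optional safeguard, borrowed from the method of sequential rotations [16]. Write the current rotation as $R=R_bQ$, where $Q$ is one of the four diagonal rotation matrices. Each $Q$ defines a chart, in which (2) is applied to the points $Qx_i$. In that chart $4w^2=1+\operatorname{tr}(RQ)$. The four matrices sum to zero, so some chart has $w\ge\frac12$.

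Fix any $\delta\in(0,\frac12)$. IERBT *with switching* rewrites the current estimate in the chart with the largest $w$ whenever $w<\delta$, breaking ties in a fixed order. A switch does not change the estimated transformation, and until the first switch the algorithm is exactly IERBT.

### 2.3 Convergence

**Proposition 1** *Let the pairs $(x_i,y_i)$ be arbitrary, and fix $\gamma>0$ and $L\ge\max_i(|x_i|+|y_i|)$. There is $\bar\eta>0$ such that, for any deterministic steps satisfying*

$$0<\eta_k\le\bar\eta,\qquad\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,\tag{3}$$

*and for Lebesgue-almost every start with $|t_0|\le L$, the following hold with probability one.*

*(a) IERBT converges to a global minimizer of $E$, unless $\limsup_k|b_k|=1$.*

*(b) IERBT with switching converges to a global minimizer of $E$.*

See Appendix A for the proof. The estimates converge to a single transformation even when the minimizer is not unique. If $y_i=T^*x_i$ and the $x_i$ are not aligned, the only minimizer is $T^*$.

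## 3 Counterexamples

These examples are not used in the proof. They explain why Proposition 1 differs from the statement in [6].

### 3.1 Constant steps

Suppose that $\eta_k=\eta$ and that the estimates $T_k$ converge to $T$. Then $t_{k+1}-t_k=\eta(y_{i_k}-T_kx_{i_k})$ tends to zero. Almost surely every index is drawn infinitely often, so $Tx_i=y_i$ for all $i$. Hence, unless the data can be fitted exactly, a constant step almost surely prevents convergence.

### 3.2 Exceptional starts

Take non-aligned $x_i$ in the plane orthogonal to the coordinate vector $e_3$. Let $y_i=\operatorname{diag}(1,-1,-1)x_i$, and start at the identity. The reflection $S$ in this plane fixes the data, so each $E_i$ is invariant under $(b,t)\mapsto(-Sb,St)$. The updates therefore keep $b$ parallel to $e_3$ and $t$ in the plane, and so do wraps and switches. Every estimated rotation fixes $e_3$, whereas the optimal one reverses it.

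### 3.3 Half-turns

Take the six points $x_i=\pm e_1,\pm e_2,\pm e_3$ and let $y_i=\operatorname{diag}(-1,-1,1)x_i$. With $\beta=b^Te_3$, formula (1) gives

$$E=\tfrac12|t|^2+\tfrac43(1-\beta^2).$$

Run IERBT without switching, with $\eta_k=\eta_0/(k+1)$ and $\eta_0$ small. Put $\rho=1-|b|$, $h=\beta^2/|b|^2$ and $\theta_k=\eta_k^{2/3}$. For a constant $A\ge1$, let

$$V_k=(h_k-\tfrac12)^2+A\sqrt{\rho_k^2+\theta_k^2}.$$

A wrap changes neither $h$ nor $\rho^2$. While $V_k<1/16$, we have $\frac14<h_k<\frac34$ and $\rho_k<1/16$. The mean update of $b$ is $\frac83\gamma\eta_kw\beta e_3$, whose first-order effect on $\rho$ is $-\frac83\gamma\eta_kw|b|h$. The second derivatives of $V_k$ in $b$ are $O(A/\theta_k)$, and $\theta_k$ decreases. Hence, with positive constants $C,\kappa$ independent of $A$ and $\eta_0$,

$$\mathbb E[V_{k+1}-V_k\mid z_k]\le\eta_kw_k\Big(C-\frac{\kappa A\rho_k}{\sqrt{\rho_k^2+\theta_k^2}}\Big)+CA\eta_k^{4/3}.$$

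Fix $A\ge\sqrt2\,C/\kappa$. If $\rho_k\ge\theta_k$, the first term is nonpositive. Otherwise $w_k\le\sqrt2\,\eta_k^{1/3}$. In both cases the right side is at most $C'\eta_k^{4/3}$.

By optional stopping, $V_k$ ever reaches $1/16$ with probability at most $16\big(V_0+C'\sum_k\eta_k^{4/3}\big)$. This is below $\frac12$ for small $\eta_0$ and for an open set of starts near $h=\frac12$, $\rho=0$. On all other runs $E>\frac13$ forever. The exception in Proposition 1(a) can therefore occur with positive probability, even for noiseless data.

## 4 Conclusion

With steps satisfying (3), a generic start and switching near half-turns, IERBT almost surely converges to a least squares solution for every data set. The only property of the error that drives the proof is that it is quadratic in Rodrigues coordinates centered at a stationary point.

One case of the statement in [6] is not settled here: the random algorithm with a constant step, on exactly fitting data, from a generic start. The exact gradient descent that stands in for it in [6] is covered, with switching, by the first remark in Section A.5.

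## A Proof of Convergence

### A.1 The error is quadratic

Let $\bar x,\bar y$ be the centroids of the data.

**Lemma 1** *Let $T_0$, with rotation $R_0$, be a stationary point of $E$ on the group of rigid body transformations. Describe an arbitrary $T$ by its rotation $R_aR_0$, where $|a|\le1$, and by $u=T\bar x-\bar y$. There is a symmetric matrix $K$ such that, for all $T$,*

$$E(T)=E(T_0)+\tfrac12|u|^2+a^TKa.\tag{4}$$

*Proof* Put $p_i=R_0(x_i-\bar x)$ and $q_i=y_i-\bar y$. Both families sum to zero, and $Tx_i-y_i=R_ap_i-q_i+u$. Expanding the squares and using (1),

$$E(T)=\text{const}+\tfrac12|u|^2-\frac1n\sum_iq_i^TR_ap_i=\text{const}'+\tfrac12|u|^2+w(a)\,\ell^Ta+a^TKa$$

for some vector $\ell$ and symmetric $K$. At $T_0$ we have $a=0$, and stationarity forces $u=0$ there and $\ell=0$. □

If $K$ is positive semidefinite, (4) says that $T_0$ is a global minimizer. Otherwise the Hessian of $E$ at $T_0$ has a negative eigenvalue, and we call $T_0$ a *saddle*. In particular every local minimum is global, which is the claim that the appendix of [6] sets out to prove.

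### A.2 Descent

Choose $\bar\eta\le1$ so that, in all four charts, $\bar\eta\|Dg_i(0)\|<1$ and $\bar\eta|g_i|<1$ on $\{|b|\le1,\ |t|\le L\}$. Each update replaces $t$ by a convex combination of $t$ and $y_i-Rx_i$. So $|t_k|\le L$ for all $k$, and a wrap always returns $b$ to the ball.

Call a run *regular* if $\limsup|b_k|<1$. With switching every run is regular, so both parts of Proposition 1 are statements about regular runs. Since $\eta_k\to0$, such a run has finitely many wraps.

Fix the start. Let $f$ be smooth near a compact set $Z\subset U$ of one chart. At large times $k$ with $z_k\in Z$, Taylor's formula gives

$$f\big(z_k-\eta_kg_{i_k}(z_k)\big)-f(z_k)=-\eta_k\,Df(z_k)\,g(z_k)+\varepsilon_k.\tag{5}$$

Set $\varepsilon_k=0$ at other times. Then $\varepsilon_k$ is a martingale difference of size $O(\eta_k)$ plus a remainder $O(\eta_k^2)$. Martingales bounded in $L^2$ converge, so $\sum\varepsilon_k$ converges almost surely. We use this for only countably many pairs $(f,Z)$.

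First take $f=E$ and $Z=\{|b|\le1-1/j,\ |t|\le L\}$, for each $j$ and each chart. Since $E$ is nonnegative and unchanged by switches, summing (5) shows that almost every regular run satisfies

$$\sum_k\eta_k|\nabla E(z_k)|^2<\infty,\tag{6}$$

the sum being over large $k$. As $\sum\eta_k=\infty$, the run accumulates at a stationary point $c$ of some chart.

### A.3 Convergence to a point

Near any stationary point, split the coordinates $(a,u)$ of Lemma 1 into the component $s$ of $a$ in $\ker K$, which may be absent, and the remaining components $v$. Then $E=\text{const}+\frac12v^T\Lambda v$ with $\Lambda$ invertible. In these coordinates the vector field $g$ is $M\nabla E$, for a smooth positive definite matrix $M$. Its two components are thus $M_{sv}\Lambda v$ and $M_{vv}\Lambda v$. Define

$$F=\big(s-Nv,\ |v|^2\big),\qquad N=M_{sv}M_{vv}^{-1}.$$

The terms of first order in $v$ cancel:

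$$DF\,g=\big(-(DN\,g)\,v,\ \ 2v^TM_{vv}\Lambda v\big)=O(|v|^2)=O(|\nabla E|^2).$$

Cover the stationary points by the interiors of countably many compact sets $Z$, each carrying such an $F$, and take one whose interior contains $c$. By (5) and (6), the increments of $F$ over the updates that begin in $Z$ form a convergent series. Also $v=0$ at $c$, so $F\ne F(c)$ on $Z\setminus\{c\}$.

For small $r>0$, let $\mu>0$ be the minimum of $|F-F(c)|$ on the shell $r\le|z-c|\le2r$. There are arbitrarily late times at which $|z_k-c|<r$ and $|F(z_k)-F(c)|<\mu/2$. After a sufficiently late one, all updates are shorter than $r$, and all partial sums of the remaining increments of $F$ are smaller than $\mu/2$. The run can then neither enter the shell nor jump over it. It stays within $r$ of $c$ until the next switch.

If there were infinitely many switches, they would therefore occur arbitrarily near $c$. The run would then accumulate at the same transformation in a chart where $w\ge\frac12$. No switch is possible near that point, so the argument just given, applied there, shows that the switches stop. Hence there are only finitely many, and since $r$ is arbitrary, $z_k\to c$.

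### A.4 The limit is not a saddle

Almost surely, the martingale series $\sum_k\eta_k(\mathbf 1_{i_k=i}-1/n)$ converges for each $i$. Fix an index sequence with this property, and now let the start vary.

Let $c$ be a saddle. After the linear change of variables $z\mapsto G(c)^{-1/2}z$, the derivative $Dg(c)$ becomes

$$H=G(c)^{1/2}\,\nabla^2E(c)\,G(c)^{1/2}.$$

This matrix is symmetric and has a negative eigenvalue. Let $-\lambda$ be the negative eigenvalue closest to zero. Split vectors as $d=d_-+d_+$ along the negative and the nonnegative eigenspaces.

Consider two sequences that obey (2) and stay in the closed ball $B$ of small radius $r$ about $c$ from time $m$ on. Their difference satisfies

$$d_{k+1}=\big(I-\eta_kDg_{i_k}(c)+O(\eta_kr)\big)d_k .$$

For large $m$, cut the times $k\ge m$ into consecutive blocks whose steps sum to some $\sigma\in[r,2r]$. By the choice of the index sequence, $\|\sum\eta_k(Dg_{i_k}(c)-H)\|\le r^2$ on every block once $m$ is large. Multiplying out, a block takes the difference $d$ to

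$$d'=(I-\sigma H)d+\xi,\qquad|\xi|\le Cr^2|d|,$$

with $C$ independent of $r$ and of the indices. Choose $r$ so that $2r\|H\|\le1$ and $Cr\le\lambda/4$. If $|d_+|\le|d_-|$, then $|\xi|\le\frac12\lambda\sigma|d_-|$, and therefore

$$|d'_+|\le\big(1+\tfrac12\lambda\sigma\big)|d_-|\le|d'_-|.\tag{7}$$

So a nonzero difference in this cone stays in it and grows geometrically, which is impossible inside $B$. The closed set of states at time $m$ that remain in $B$ forever thus meets each line parallel to a fixed negative eigenvector at most once. By Fubini's theorem it has measure zero.

The starts that lead to this set also have measure zero. Indeed, the Jacobian determinant of $z\mapsto z-\eta_kg_i(z)$ is analytic on the connected set $U$ and nonzero at the origin, hence nonzero almost everywhere. Wraps and switches are piecewise local diffeomorphisms. Under all these maps, preimages of null sets are null.

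Countably many of the open balls cover the saddles, and there are countably many $m$. So, for almost every index sequence, only a null set of starts gives a run that converges to a saddle after finitely many wraps and switches. By Fubini's theorem again, from almost every start this has probability zero. By Section A.3 and Lemma 1, a regular run then almost surely converges to a global minimizer. □

### A.5 Remarks

1. With switching, the exact descent $z\mapsto z-\eta g(z)$ with a sufficiently small constant step also converges to a global minimizer from almost every start with $|t_0|\le L$. The states lie in the compact set $\{w\ge\delta,\ |t|\le L\}$, and in (5) we have $\varepsilon_k=O(\eta^2|\nabla E(z_k)|^2)$. For $f=E$ this is absorbed by the descent term, which gives (6). Hence the updates tend to zero, $\sum|\varepsilon_k|<\infty$, and Section A.3 applies. In Section A.4 each iteration serves as a block, with $\sigma=\eta$ and $|\xi|\le C\eta r|d|$.

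2. The damping factor $w$ serves only to keep the algorithm defined near $|b|=1$. Without it, the proof applies to every run that remains in $U$.
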